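\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\begin{document}

\title{Optimal Weight Size for a Well-Conditioned\\ Extreme Learning Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Cao and Yuan selected the hidden parameters of an extreme learning machine (ELM) so that its hidden layer output matrix $\HH$ is diagonally dominant. Their construction can overflow and excludes sigmoidal activations. This paper determines how large the input weights have to be. For $n$ samples in $\R^d$, $d\ge2$, at mutual distance at least $\delta$, there are $n$ Gaussian nodes with weights of norm at most $24n^{1-1/d}/\delta$ for which $\HH$ is diagonally dominant and has condition number below $2.2$. The order $n^{1-1/d}/\delta$ is optimal in each fixed dimension, for every bell-shaped activation. With weights of norm at most $R\ge C/\delta$, the best worst-case condition number after column scaling has order $\sqrt{1+n^{1-1/d}/(R\delta)}$, provided the ratio of nodes to samples stays away from $0$ and $1$. Finally, for every continuous nonpolynomial activation, $n$ nodes with weights $O(1/\delta)$ make all entries of $\HH^{-1}$ bounded independently of $n$ and of the samples.
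\end{abstract}

\section{Introduction}

The extreme learning machine (ELM) of Huang, Zhu and Siew \cite{HZS} trains a single-hidden layer feedforward neural network (SLFN) by fixing the hidden parameters and solving a linear system for the output weights. Its reliability therefore depends on the matrix $\HH$ of this system.

The rank of $\HH$ is well understood. Huang and Babri \cite{HB} made $\HH$ invertible, with $n$ nodes for $n$ distinct samples, for bounded nonlinear activations with a limit at one infinity. Pinkus \cite[Theorem 5.1]{Pin} did so for all continuous nonpolynomial activations. Wang, Cao and Yuan \cite[Theorems 2.2 and 2.3]{WCY} treated positive activations vanishing at both infinities. They sort the samples along one direction and centre a narrow node at each sample. This makes $\HH$ diagonally dominant, and it is the basis of their algorithm EELM. They asked for a better sorting transformation and for a treatment of other activations, such as sigmoids.

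These theorems do not bound the weights in terms of the number $n$ and the separation $\delta$ of the samples. The standard quantitative tool is the projection lemma of Park et al.\ \cite{PLYS}; see also \cite{VYS,HZ}. It separates all projected samples by unit gaps with a vector of norm $O(\sqrt d\,n^2/\delta)$. Inserted in EELM, it gives Gaussian nodes with weights $O(\sqrt{d\log n}\,n^2/\delta)$. Other quantitative work concerns different objects. Bubeck et al.\ \cite{BELM} study the total weight of ReLU networks fitted to given labels on well-dispersed data. Karhadkar, Murray and Mont\'ufar \cite{KMM} bound the neural tangent kernel of wide random networks on separated spherical data. Liu, Mao and Xu \cite{LMX} and Bi and Deng \cite{BD} find the condition numbers of continuous Gram matrices of prescribed features. We know of no earlier matching bounds for the weights that make $\HH$ well conditioned on arbitrary separated samples.

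This paper gives such bounds. The main result, Theorem~2.4, obtains the conclusion of \cite[Theorem 2.3]{WCY} with weights of order $n^{1-1/d}/\delta$ and a constant independent of the dimension. Theorem~2.5 shows that no choice of weights and biases improves this order. The saving comes from giving each node its own direction: by Theorem~2.3, a common sorting direction costs a further factor $n$, up to a logarithm. Theorem~2.6 gives the exact order of the loss in conditioning when the weights are smaller. Theorem~2.7 is a version of Pinkus's theorem with bounds uniform in $n$, and Corollary~2.8 deduces the optimal condition number for sigmoids.

We rely on the weighted strong polarization inequality of Galicer, Ortega-Moreno and Pinasco \cite{GOP}, which extends a theorem of Mart\'inez and Ortega-Moreno \cite{MO}. We also use the rounding method of Beck and Fiala \cite{BF} and three column selection theorems \cite{BSS,SS,AB}.

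Section~2 contains the theorems and their proofs. Section~3 gives a simple selection algorithm, and Section~4 estimates its cost and compares the guarantees. Section~5 concludes and records what is left open.

\section{The linear system of the network and its conditioning}

Throughout, $n,d\ge2$ and $|\cdot|$ is the Euclidean norm. Given samples $(X_j,t_j)\in\R^d\times\R$, $1\le j\le n$, the SLFN
\[
G_N(X)=\sum_{i=1}^N\beta_i\,g(W_i\cdot X+b_i)
\]
interpolates them if and only if $\HH\beta=T$. Here $T=(t_1,\dots,t_n)^T$, and the $n\times N$ matrix $\HH$ has columns $h(W_i,b_i)$, where
\[
h(W,b)=\big(g(W\cdot X_1+b),\dots,g(W\cdot X_n+b)\big)^T.
\]
The \emph{weight size} of $\HH$ is $\max_i|W_i|$. All our choices of hidden parameters are independent of $T$.

Let $\smax$ and $\smin$ be the first and the $\min\{n,N\}$-th singular values, and let $\kappa=\smax/\smin$, with $\kappa=\infty$ if $\smin=0$. The \emph{scaled condition number} is $\kappa_s(\HH)=\inf_D\kappa(\HH D)$, the infimum being over positive diagonal matrices. Such a scaling only changes the units of the output weights. Clearly $\kappa_s\le\kappa$. Unless otherwise stated, $c,C>0$ and $\Lambda\ge1$ depend only on $g$ and $d$.

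\medskip
\textbf{Definition~2.1.}~~\emph{The samples are $\delta$-separated if $|X_i-X_j|\ge\delta>0$ for $i\ne j$. A function $g\ge0$ is bell-shaped if it is continuous, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, with $g(0)=1$ and $\sup_t t^2g(t)<\infty$.}
\medskip

Examples are $e^{-t^2}$, $\cosh^{-2}t$ and $(1+t^2)^{-1}$.

Suppose the samples are $\delta$-separated, and let $r_k$ be the distance from $X_i$ to its $k$-th nearest neighbour. Packing balls of radius $\delta/2$ gives $(k+1)(\delta/2)^d\le(r_k+\delta/2)^d\le(3r_k/2)^d$. Hence $r_k\ge\delta(k+1)^{1/d}/3$, and summation yields
\begin{equation}\label{pack}
S:=\max_i\sum_{j\ne i}\frac1{|X_j-X_i|}\le\frac{6n^{1-1/d}}{\delta},
\qquad
\sum_{j\ne i}\Big(\frac{\delta}{|X_j-X_i|}\Big)^{d+1}\le3^{d+1}d .
\end{equation}

The next lemma collects the results that we quote.

\medskip
\textbf{Lemma~2.2.}~~\emph{(a) \cite[Theorem 1]{GOP} For nonzero $z_1,\dots,z_m\in\R^d$ and positive $q_1,\dots,q_m$, there is a unit vector $u$ with}
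\[
\sum_j\frac{q_j}{(u\cdot z_j)^2}\le\Big(\sum_j\frac{\sqrt{q_j}}{|z_j|}\Big)^2 .
\]

\emph{(b) \cite{BSS} If $\sum_{k=1}^m v_kv_k^T=I_n$ and $N>n$, there are $s_k\ge0$, at most $N$ of them nonzero, such that}
\[
I\preceq\sum_ks_kv_kv_k^T\preceq\Big(\frac{\sqrt N+\sqrt n}{\sqrt N-\sqrt n}\Big)^2I .
\]

\emph{(c) \cite{SS} If $1\le N<n$, an $n\times m$ matrix with orthonormal rows has an $n\times N$ submatrix with $\smin\ge(\sqrt n-\sqrt N)/\sqrt m$.}

\emph{(d) \cite{AB} If $n<N\le m$, an $n\times m$ matrix $F$ of rank $n$ has an $n\times N$ submatrix with $\smin\ge\smin(F)(\sqrt N-\sqrt n)/(\sqrt N+\sqrt m)$.}
\medskip

Part (a) is the theorem of \cite{GOP} for the unit vectors $z_j/|z_j|$ and probabilities proportional to $\sqrt{q_j}/|z_j|$. We first use it to find the cost of sorting by an affine transformation.

\medskip
\textbf{Theorem~2.3.}~~\emph{For any $n$ $\delta$-separated samples there is $W$ with $|W|\le3n^{2-1/d}/\delta$ and}
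\begin{equation}\label{sort}
|W\cdot(X_i-X_j)|\ge1\qquad(i\ne j).
\end{equation}
\emph{For every $n$ there are $n$ $\delta$-separated samples for which (\ref{sort}) forces $|W|\ge c\,n^{2-1/d}/(\delta\log n)$, where $c=c(d)$.}

\medskip
\textbf{Proof.}~~Apply Lemma~2.2(a) to the differences $X_i-X_j$, $i<j$, with all $q$'s equal to $1$. Put $Q=\sum_{i<j}|X_i-X_j|^{-1}\le nS/2$. Then $W=Qu$ satisfies (\ref{sort}), and (\ref{pack}) bounds its norm.

For the lower bound take $\delta=1$. We may assume $n$ large, since two samples at distance $1$ already force $|W|\ge1$. Put
\[
L=\lfloor n^{1/d}/(16d)\rfloor,\quad A=\{1,\dots,L\}^d,\quad
\Omega=[-7dL,7dL]^d\setminus(-2L,2L)^d .
\]
Tile $\Omega$ by unit lattice cubes and choose an independent uniform point in each. According to the parities of the coordinates of their cubes, these points fall into $2^d$ classes $B_\nu$, and each $A\cup B_\nu$ is $1$-separated. The samples consist of far apart translates of these $2^d$ sets, which have at most $(16dL)^d\le n$ points in total, and of distant points that bring the number to $n$.

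Fix a unit vector $u$ and $0<\eta\le1$. Suppose that no two points of $A$ have projections on $u$ within $2\eta$. Then the $L^d$ slabs $\{x:|u\cdot(x-y)|\le\eta\}$, $y\in A$, are disjoint. For each $y$ choose $p$ with $u\cdot p=u\cdot y$ and $|p-y|=5\sqrt dL$. The ball of radius $L$ about $p$ lies in $\Omega$, so the slab meets $\Omega$ in volume at least $c\eta L^{d-1}$. The probability that the random points miss all the slabs is therefore at most $\exp(-c\eta L^{2d-1})$.

Take $\eta=CL^{1-2d}\log L$ with $C$ large, and an $L^{-2d}$-net of the unit sphere with at most $(3L^{2d})^d$ elements. By the union bound there is an outcome such that, for every $u$ in the net, two points of some $A\cup B_\nu$ have projections within $2\eta$. These sets have diameter $O(L)$. So for every unit vector, two samples have projections within $O(L^{1-2d}\log L)$. This proves the lower bound.\quad$\Box$

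\medskip
\textbf{Remark~1.}~~\emph{The upper bound also follows from Bang's plank theorem \cite{Bang}. In \cite{WCY} all $W_i$ are parallel, and node $i$ keeps the other samples at a fixed distance from its peak. The longest $W_i$ then satisfies (\ref{sort}) up to that constant. Thus no choice of sorting vector brings the weights of that scheme below order $n^{2-1/d}/(\delta\log n)$.}
\medskip

We now let the directions vary from node to node.

\medskip
\textbf{Theorem~2.4.}~~\emph{Let $g:\R\to\R$, $M=g(x_0)\ne0$, $0<\varepsilon<1$ and $a>0$. Assume one of the following:}
\begin{itemize}
\item[(i)] \emph{$|g(x_0+t)|\le\varepsilon|M|/n$ for all $|t|\ge a$;}
\item[(ii)] \emph{$|g(x_0+t)|\le\varepsilon|M|a^2/t^2$ for all $|t|\ge a$.}
\end{itemize}
\emph{Then for any $n$ $\delta$-separated samples there are $W_1,\dots,W_n$ with}
\[
|W_i|=4aS\le24\,a\,n^{1-1/d}/\delta
\]
\emph{such that the following holds for $b_i=x_0-W_i\cdot X_i$. The diagonal entries of $\HH$ equal $M$, and in every row and every column the absolute values of the other entries sum to at most $\varepsilon|M|$. In particular, $\HH$ is nonsingular and $\kappa(\HH)\le(1+\varepsilon)/(1-\varepsilon)$.}

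\medskip
\textbf{Proof.}~~We shall find unit vectors $u_1,\dots,u_n$ such that the matrix with zero diagonal and entries
\begin{equation}\label{y}
y_{ji}=\big(u_i\cdot(X_j-X_i)\big)^{-2}\qquad(j\ne i)
\end{equation}
has column sums at most $4S^2$ and row sums at most $12S^2$.

\emph{A random direction for each node.} Fix $i$ and put $z_j=X_j-X_i$ for $j\ne i$. Let $Y\subset\R^{n-1}$ consist of the vectors $((u\cdot z_j)^{-2})_{j\ne i}$, where $u$ is a unit vector orthogonal to none of the $z_j$. We claim that the convex hull of $Y$ meets the open convex set $\{y:y_j<2S/|z_j|\text{ for all }j\}$. Otherwise, separation gives a nonzero $q$, necessarily with nonnegative coordinates, such that
\[
\inf_{y\in Y}q\cdot y\ge2S\sum_jq_j/|z_j|>0 .
\]
Apply Lemma~2.2(a) to positive vectors decreasing to $q$, and then the Cauchy--Schwarz inequality. This gives
\[
\inf_{y\in Y}q\cdot y\le\Big(\sum_j\sqrt{q_j}/|z_j|\Big)^2\le S\sum_jq_j/|z_j|,
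\]
a contradiction.

Hence there is a finitely supported random $y\in Y$ with $\E y_j\le2S/|z_j|$ for all $j$. By Markov's inequality, $\|y\|_1\le4S^2$ with probability at least $1/2$. Condition on this event, which at most doubles each $\E y_j$, and insert a zero as the $i$-th coordinate. We obtain finitely many candidates $y^{ik}\in\R^n$ for column $i$ of (\ref{y}), with probabilities $\lambda_{ik}$. With $\eta=4S^2$, they satisfy
\[
\sum_k\lambda_{ik}=1,\qquad \|y^{ik}\|_1\le\eta,\qquad
\sum_{i,k}\lambda_{ik}y^{ik}_j\le\sum_{i\ne j}\frac{4S}{|X_j-X_i|}\le\eta .
\]
Call $\sum_{i,k}\lambda_{ik}y^{ik}_j$ the load of row $j$.

\emph{Rounding.} We follow the method of \cite{BF}. Let $\mathcal F=\{(i,k):0<\lambda_{ik}<1\}$, and suppose it is nonempty. Call row $j$ active if $\sum_{(i,k)\in\mathcal F}y^{ik}_j>2\eta$. Fewer than $|\mathcal F|/2$ rows are active. An index $i$ that occurs in $\mathcal F$ occurs at least twice, so at most $|\mathcal F|/2$ indices occur. Consequently there is a nonzero direction, supported on $\mathcal F$, that preserves all sums $\sum_k\lambda_{ik}$ and the loads of all active rows. Move $\lambda$ in this direction until a variable of $\mathcal F$ reaches $0$ or $1$, and repeat.

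The set $\mathcal F$ shrinks at each step, so the process ends with one candidate chosen for each $i$. The load of a row is constant while the row is active. Once it is inactive, its load can increase by at most $2\eta$ in total. All final loads are thus at most $3\eta=12S^2$, as required.

\emph{The matrix $\HH$.} Put $W_i=4aSu_i$ and $t_{ji}=W_i\cdot(X_j-X_i)$, so that $\HH_{ji}=g(x_0+t_{ji})$. The numbers $a^2/t_{ji}^2$, $j\ne i$, sum to at most $1$ in every row and column. In particular $|t_{ji}|\ge a$, and either hypothesis gives the stated bounds on the sums. Finally, $\|B\|_2^2\le\|B\|_1\|B\|_\infty$ for any matrix $B$, so $\|\HH/M-I\|_2\le\varepsilon$.\quad$\Box$

\medskip
\textbf{Remark~2.}~~\emph{Every nonzero $g$ that tends to $0$ at $\pm\infty$ satisfies (i) for some $a=a(g,n,\varepsilon)$. Thus Theorem~2.4 contains \cite[Theorem 2.3]{WCY}. A bell-shaped $g$ satisfies (ii) with $a$ independent of $n$ and $d$. For $g(t)=e^{-t^2}$ one may take $a=1$ and $\varepsilon=1/e$, which gives $|W_i|\le24n^{1-1/d}/\delta$ and $\kappa(\HH)<2.2$.}
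\medskip

The following lower bound allows arbitrary directions, biases and column scalings, and arbitrarily many nodes.

\medskip
\textbf{Theorem~2.5.}~~\emph{Let $g$ be bell-shaped, and choose $\tau>0$ with $g\ge1/2$ on $[-2\tau,2\tau]$. Let the samples be $n$ points of $\delta\mathbb Z^d$ that include $\delta\{1,\dots,L\}^d$, where $L=\lfloor n^{1/d}\rfloor$. If $0<\alpha\le1$, then every $\HH$ with $N\ge\alpha n$ nodes and weight size at most $R$ satisfies}
\[
\kappa_s(\HH)^2\ge\frac{\alpha\theta}{4},\qquad
\theta:=\Big(\frac{\alpha}{6d}\Big)^d\frac{n}{1+R\delta n^{1/d}/\tau}.
\]
\emph{If $N=n$ and $\HH$ is strictly diagonally dominant by columns, then $\theta<4$.}

\medskip
\textbf{Proof.}~~First note that
\begin{equation}\label{mid}
g(t+s)+g(t-s)\ge g(t)\qquad(t\in\R,\ |s|\le\tau).
\end{equation}
Indeed, if $|t|\le\tau$, both terms on the left are at least $1/2$. If $|t|>\tau$, one of $t\pm s$ lies between $0$ and $t$.

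Put $\ell=\lfloor\alpha n^{1/d}/(6d)\rfloor$. If $\ell=0$, then $\theta<1$ and there is nothing to prove. Otherwise let $J$ be the set of indices of the samples in $\delta\{\ell+1,\dots,L-\ell\}^d$. Since
\[
L-2\ell\ge n^{1/d}-3\ell\ge n^{1/d}\big(1-\alpha/(2d)\big),
\]
we have $|J|\ge(1-\alpha/2)n$.

Consider a column $h=h(W,b)$ with $|W|\le R$. The $(\ell+1)^d$ values $W\cdot z$, $z\in\delta\{0,\dots,\ell\}^d$, lie in an interval of length at most $R\delta\ell\sqrt d\le R\delta n^{1/d}$. So at least $\theta$ of these points $z$ have values in a single interval of length $\tau$. Subtracting one of them from each shows that the symmetric set
\[
Z=\{z\in\delta\{-\ell,\dots,\ell\}^d:|W\cdot z|\le\tau\}
\]
has at least $\theta$ elements. For $j\in J$ and $z\in Z$, the point $X_j+z$ is a sample. By (\ref{mid}) and the symmetry of $Z$,
\begin{equation}\label{heavy}
\|h\|_1\ge\sum_{z\in Z}g(W\cdot X_j+b+W\cdot z)\ge\frac\theta2h_j\qquad(j\in J).
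\end{equation}
Dominance in column $j$ means $\|h\|_1<2h_j$, so the last assertion follows.

Multiplying (\ref{heavy}) by $h_j$ and summing gives $\|h\|_1^2\ge\frac\theta2\sum_{j\in J}h_j^2$. This inequality survives positive scaling of $h$. We may assume that $B=\HH D$ has rank $\min\{n,N\}\ge\alpha n$, and normalize $\smin(B)=1$. Then $BB^T\succeq P$, the orthogonal projection onto the range of $B$. Since $P_{jj}\le1$, we have $\sum_{j\in J}P_{jj}\ge\alpha n-(n-|J|)\ge\alpha n/2$. The entries of $B$ are nonnegative, so for the all-ones vector $\mathbf 1$,
\[
n\,\kappa(B)^2\ge|B^T\mathbf 1|^2\ge\frac\theta2\sum_{j\in J}(BB^T)_{jj}\ge\frac{\alpha\theta n}4 .
\]
This proves the theorem.\quad$\Box$

\medskip
\textbf{Remark~3.}~~\emph{Fix a bell-shaped $g$, the dimension $d$ and $\kappa_0>1$. By Theorems~2.4 and~2.5, the least weight size for which $\kappa(\HH)\le\kappa_0$ can always be achieved with $n$ nodes is $\Theta(n^{1-1/d}/\delta)$ as $n\to\infty$. The same holds for diagonal dominance by columns. The exponent is also sharp uniformly in $d$: placing the grid in a subspace of dimension $\min\{d,\lceil\sqrt{\log n}\rceil\}$ gives the lower bound $n^{1-1/d-o(1)}/\delta$, with $o(1)$ independent of $d$.}
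\medskip

We next show that Theorem~2.5 remains sharp down to weights of order $1/\delta$. In the next two proofs, $V$ is a random vector with a fixed smooth radial density supported in the unit ball of $\R^d$. For every unit vector $e$, the variable $V\cdot e$ has the same even density $\rho\in C_c^\infty(\R)$.

\medskip
\textbf{Theorem~2.6.}~~\emph{Let $g$ be bell-shaped. There are $\Lambda$ and $C$ such that, for any $n$ $\delta$-separated samples, any $N\ge1$ and any $R\ge\Lambda/\delta$, some $\HH$ with $N$ nodes and weight size at most $R$ satisfies}
\begin{equation}\label{trade}
\kappa_s(\HH)\le C\,\frac{N+n}{|N-n|+1}\sqrt{1+\frac{n^{1-1/d}}{R\delta}} .
\end{equation}
\emph{Consequently, if $0<\alpha\le1$, $N\ge\alpha n$ and $|N-n|\ge\alpha n$, then}
\begin{equation}\label{law}
\sup_{\delta\text{-separated samples}}\ \ \inf_{|W_i|\le R,\ b_i\in\R}\ \kappa_s(\HH)\ \asymp\ \sqrt{1+\frac{n^{1-1/d}}{R\delta}},
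\end{equation}
\emph{with constants depending only on $g$, $d$ and $\alpha$.}

\medskip
\textbf{Proof.}~~We first allow a continuum of nodes. Put
\[
K=\E\int_\R h(RV,b)\,h(RV,b)^T\,db,\qquad r_{ij}=|X_i-X_j| .
\]
Then $K_{ii}=\|g\|_2^2$, and for $i\ne j$,
\[
0\le K_{ij}=\iint g(b)\,g(b+Rr_{ij}t)\,\rho(t)\,dt\,db\le\frac{\|\rho\|_\infty\|g\|_1^2}{Rr_{ij}} .
\]
Hence $\lambda_{\max}(K)\le C(1+S/R)$.

The least eigenvalue is bounded by Fourier analysis, as in the theory of radial basis functions \cite{NW}. Write $\widehat g(s)=\int g(t)e^{-\mathrm ist}dt$. By Plancherel's theorem, for $\xi\in\R^n$,
\[
\xi^TK\xi=\frac1{2\pi}\int|\widehat g(s)|^2\,\Psi(s)\,ds,
\]
where
\[
\Psi(s)=\E\Big|\sum_j\xi_je^{\mathrm isRV\cdot X_j}\Big|^2=\sum_{i,j}\xi_i\xi_j\,\widehat\rho(sRr_{ij}).
\]
Choose $s_0>0$ so that $\{|s|\ge s_0\}$ carries at least half of $\int|\widehat g|^2$. We have $\widehat\rho(0)=1$ and $|\widehat\rho(t)|\le C|t|^{-d-1}$. By (\ref{pack}), if $\Lambda$ is large enough, then $\sum_{j\ne i}|\widehat\rho(sRr_{ij})|\le1/2$ for all $i$ and all $|s|\ge s_0$. Thus $\Psi(s)\ge|\xi|^2/2$ for these $s$, while $\Psi\ge0$ everywhere. It follows that $\lambda_{\min}(K)\ge\|g\|_2^2/4$.

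The integrand defining $K$ is continuous and integrable. Approximation by Riemann sums gives finitely many vectors $f_k$, each a positive multiple of some $h(W,b)$ with $|W|\le R$, such that $K'=\sum_kf_kf_k^T$ satisfies $K/2\preceq K'\preceq2K$. The vectors $v_k=K'^{-1/2}f_k$ satisfy $\sum_kv_kv_k^T=I$. We claim that some $n\times N$ matrix $B$, whose columns are positive multiples of vectors $v_k$, has
\begin{equation}\label{select}
\kappa(B)\le24\,\frac{N+n}{|N-n|+1}.
\end{equation}

For $N>n$, Lemma~2.2(b) gives $\kappa(B)\le2(N+n)/(N-n)$. If it selects fewer than $N$ columns, split one of them into several equal scaled copies, leaving $BB^T$ unchanged.

For $N\le n$, first obtain in this way a matrix $B_0$ with $4n$ columns and $\kappa(B_0)\le3$. The matrix $Q=(B_0B_0^T)^{-1/2}B_0$ has orthonormal rows. If $N<n$, Lemma~2.2(c) gives an $n\times N$ submatrix $Q_0$ with $\smin(Q_0)\ge(n-N)/(4n)$. If $N=n$, let $Q_0$ be an $n\times n$ submatrix with the largest absolute determinant. By Cramer's rule, the entries of $Q_0^{-1}Q$ lie in $[-1,1]$, so $\|Q_0^{-1}\|_2=\|Q_0^{-1}Q\|_2\le2n$. In both cases $\smax(Q_0)\le1$, and the corresponding submatrix $B$ of $B_0$ has $\kappa(B)\le3\kappa(Q_0)$. This proves (\ref{select}).

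Now $K'^{1/2}B$ has the form $\HH D$, and its condition number is at most $\kappa(K')^{1/2}\kappa(B)$. With (\ref{pack}) this gives (\ref{trade}), and hence the upper bound in (\ref{law}). The lower bound follows from Theorem~2.5, because $R\delta\ge1$ and $\kappa_s\ge1$.\quad$\Box$
\medskip

We now remove all assumptions on the shape and growth of the activation.

\medskip
\textbf{Theorem~2.7.}~~\emph{Let $g$ be a locally bounded Borel function that is not almost everywhere equal to a polynomial. There are $\Lambda$ and $C_0$, depending only on $g$ and $d$, such that the following hold for every $n$ and any $n$ $\delta$-separated samples.}

\emph{(a) Some $\HH$ with exactly $n$ nodes and weight size at most $\Lambda/\delta$ is nonsingular and satisfies $\max_{i,j}|(\HH^{-1})_{ij}|\le C_0$.}

\emph{(b) For each $N>n$, some $\HH$ with $N$ nodes and weight size at most $\Lambda/\delta$ satisfies $\smin(\HH)\ge(\sqrt{N/n}-1)/(3C_0)$.}

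\medskip
\textbf{Proof.}~~Put $R=\Lambda/\delta$. We first show that $\Lambda$ and $C_0$ can be chosen so that
\begin{equation}\label{norming}
\sup_{|W|\le R,\ b\in\R}|\xi\cdot h(W,b)|\ge\frac{2}{C_0}\|\xi\|_\infty\qquad(\xi\in\R^n).
\end{equation}
Let $\xi\ne0$, and choose $i$ with $|\xi_i|=\|\xi\|_\infty$.

\emph{Case 1: $|g(t)|\le C(1+|t|)^p$ for some integer $p\ge0$.} We smooth and differentiate $g$, as in \cite{LLPS}. Put $m=p+d+1$. The distribution $g^{(m)}$ is nonzero, so there is $\varphi\in C_c^\infty(\R)$ with $\int g\varphi^{(m)}=1$. The smooth function $G(t)=(-1)^m\int g(s)\varphi(s-t)\,ds$ satisfies
\[
|G(t)|\le C(1+|t|)^p,\qquad G^{(m)}(t)=\int g(t+s)\varphi^{(m)}(s)\,ds .
\]
Let $\Phi(r)=\int G^{(m)}(rt)\rho(t)\,dt$. Then $\Phi(0)=1$, and $m$ integrations by parts give
\[
|\Phi(r)|=r^{-m}\Big|\int G(rt)\rho^{(m)}(t)\,dt\Big|\le Cr^{-d-1}\qquad(r\ge1).
\]
By (\ref{pack}), $\sum_{j\ne i}|\Phi(R|X_j-X_i|)|\le1/2$ once $\Lambda=\Lambda(g,d)$ is large. Therefore
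\[
\frac{\|\xi\|_\infty}2\le\Big|\sum_j\xi_j\Phi(R|X_j-X_i|)\Big|
=\Big|\E\int\xi\cdot h(RV,\,s-RV\cdot X_i)\,\varphi^{(m)}(s)\,ds\Big| .
\]
This is (\ref{norming}) with $C_0=4\|\varphi^{(m)}\|_1$.

\emph{Case 2: $g$ has no polynomial bound.} Take $\Lambda=C_0=1$. We show that the supremum is infinite, by the classical device of eliminating ridge functions one direction at a time (cf.\ \cite{DS}). Suppose it is finite. Choose $|W|\le R$ such that $a_j=W\cdot(X_j-X_i)$ is nonzero for all $j\ne i$. Then
\[
f(s,t)=\sum_j\xi_j\,g(sa_j+t)
\]
is bounded on $[-1,1]\times\R$. Choose $\eta>0$ with $\eta\sum_{j\ne i}1/|a_j|\le1$, and for $j\neq i$ put
\[
\Delta_jf(s,t)=f(s-\eta/a_j,\,t+\eta)-f(s,t).
\]
These operators commute. The operator $\Delta_j$ annihilates the $j$-th term of $f$, and acts on the term $\xi_ig(t)$ as the forward difference of step $\eta$. Applying all of them and setting $s=0$ shows that the $(n-1)$-st difference of $g$ of step $\eta$ is bounded on $\R$. If a locally bounded function has a first difference of size $O((1+|t|)^k)$, then by telescoping it is $O((1+|t|)^{k+1})$. Hence $g(t)=O((1+|t|)^{n-1})$, a contradiction. This proves (\ref{norming}).

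Let $\mathcal C$ be the convex hull of the vectors $\pm h(W,b)$ with $|W|\le R$. By (\ref{norming}) and separation, its closure contains the $\ell^1$ ball of radius $2/C_0$. A convex subset of $\R^n$ contains the interior of its closure, so $e_i/C_0\in\mathcal C$ for each coordinate vector $e_i$. There are thus finitely many columns $f_1,\dots,f_l$, of weight size at most $R$, with
\begin{equation}\label{repr}
e_i=\sum_k\gamma_{ik}f_k,\qquad\sum_k|\gamma_{ik}|\le C_0\qquad(1\le i\le n).
\end{equation}

(a) As in Auerbach's lemma, let $\HH$ consist of $n$ of the $f_k$ with the largest absolute determinant. It is nonsingular because the $f_k$ span $\R^n$. Cramer's rule gives $\|\HH^{-1}f_k\|_\infty\le1$ for all $k$, and (\ref{repr}) gives $\|\HH^{-1}e_i\|_\infty\le C_0$.

(b) Put $\nu_k=\sum_i|\gamma_{ik}|/(C_0n)$, so that $\sum_k\nu_k\le1$. By (\ref{repr}) and the Cauchy--Schwarz inequality, $\xi_i^2\le C_0\sum_k|\gamma_{ik}|(\xi\cdot f_k)^2$ for every $\xi$ and $i$. Summing over $i$ gives $\sum_k\nu_kf_kf_k^T\succeq I/(C_0^2n)$. Take an integer $L\ge\max\{l,N\}$. Form a matrix $F$ with $\lceil L\nu_k\rceil$ copies of each $f_k$, and add copies of $f_1$ until it has $2L$ columns. Then $\smin(F)\ge\sqrt{L/n}/C_0$. Lemma~2.2(d) finishes the proof, since $\sqrt N+\sqrt{2L}\le3\sqrt L$.\quad$\Box$

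\medskip
\textbf{Remark~4.}~~\emph{Among continuous activations, (a) characterizes the nonpolynomial ones: a polynomial of degree $p$ gives rank at most $p+1$ on collinear samples. For Lipschitz $g$ the order $1/\delta$ cannot be reduced. Indeed, take two samples at distance $\delta$ and weight size $R$. Subtracting the two equations of $\HH\beta=e_1$ gives $1\le2C_0\,\mathrm{Lip}(g)R\delta$.}

\medskip
\textbf{Corollary~2.8.}~~\emph{Let $g$ be bounded, monotone and nonconstant, and let $\alpha>0$. On any $n$ $\delta$-separated samples, weight size $\Lambda/\delta$ suffices for $\kappa(\HH)\le Cn^2$ with $n$ nodes, and for $\kappa(\HH)\le C(g,d,\alpha)\,n$ with any $N\ge(1+\alpha)n$ nodes. On collinear samples, every $\HH$ with $N\ge n$ nodes has $\kappa_s(\HH)\ge\lfloor n/3\rfloor$, whatever its weights.}

\medskip
\textbf{Proof.}~~The upper bounds follow from Theorem~2.7 and $\smax(\HH)\le\|g\|_\infty\sqrt{nN}$, since (a) gives $\|\HH^{-1}\|_2\le C_0n$.

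For the lower bound, assume $m=\lfloor n/3\rfloor\ge1$ and number the samples along their line. Each column $h$ of $B=\HH D$ is a monotone sequence. Let $\omega$ be the sum of $(h_{2m+1}-h_m)^2$ over all columns. Monotonicity gives
\[
2(m+1)\smin(B)^2\le\sum_{j=m}^{2m}|B^T(e_{j+1}-e_j)|^2\le\omega .
\]
For $\xi=\sum_{j=1}^m(e_{2m+j}-e_j)$ it also gives $2m\,\smax(B)^2\ge|B^T\xi|^2\ge m^2\omega$. Hence $\kappa(B)^2\ge m(m+1)$.\quad$\Box$

\section{Extreme learning machine with one direction per node}

\subsection{Features of the existing algorithms}

ELM draws the hidden parameters without looking at the samples. EELM adapts them to the samples, but uses a single direction and is therefore subject to Remark~1. Theorem~2.4 avoids this restriction, but its proof does not supply a fast algorithm.

\subsection{A selection rule with weights of optimal order}

If dominance by columns is enough and a factor $\sqrt d$ is accepted, the optimal order is reached by drawing weights at random and testing them.

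\medskip
\textbf{Algorithm.}~~The input consists of $n$ distinct samples, a bell-shaped $g$ and a number $N\le n$ of nodes.

\emph{Step}~1:~~For $i=1,\dots,N$, compute $R_i=4\sqrt d\,\|g\|_1\sum_{j\ne i}|X_j-X_i|^{-1}$.

\emph{Step}~2:~~For each $i$, draw $W_i$ uniformly from the ball $|W|\le R_i$ until
\[
\sum_{j\ne i}g\big(W_i\cdot(X_j-X_i)\big)\le\frac12 .
\]
Set $b_i=-W_i\cdot X_i$.

\emph{Step}~3:~~Form $\HH$ and solve $\HH^T\HH\beta=\HH^TT$.

\medskip
\textbf{Remark~5.}~~\emph{The upper $N\times N$ block of $\HH$ is strictly diagonally dominant by columns. So $\HH$ has full column rank and Step~3 has a unique solution. When $N=n$ we have $\|\HH-I\|_1\le1/2$, and the condition number in the $\ell^1$ operator norm is at most $3$.}

\section{Complexity and performance}

A coordinate of a uniform point of the unit ball has density at most $\omega_{d-1}/\omega_d\le\sqrt d$, where $\omega_k$ is the volume of the unit ball of $\R^k$. The sum tested in Step~2 therefore has expectation at most
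\[
\sum_{j\ne i}\frac{\sqrt d\,\|g\|_1}{R_i|X_j-X_i|}=\frac14 .
\]
Each draw is accepted with probability at least $1/2$. Steps~1 and~2 thus take $O(Nnd)$ expected operations, the same order as forming $\HH$ in ELM. By (\ref{pack}), the weight size is at most $24\sqrt d\,\|g\|_1n^{1-1/d}/\delta$.

Table~1 compares the guarantees for the Gaussian activation. All entries are proved worst-case bounds. We report no experiments and make no claim about testing accuracy.

\begin{table}[ht]
\centering\footnotesize
\caption{Guarantees for $g(t)=e^{-t^2}$ on $n$ $\delta$-separated samples, with $d$ fixed}
\medskip
\begin{tabular}{llll}
\hline
Construction & Nodes & Weight size & Conditioning\\ \hline
\cite{HB,Pin} & $n$ & not estimated & nonsingular\\
\cite{WCY} with \cite{PLYS} & $n$ & $O(n^2\sqrt{\log n}/\delta)$ & $\kappa=O(1)$\\
Theorem 2.4 & $n$ & $24n^{1-1/d}/\delta$ (optimal order) & $\kappa<2.2$\\
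Theorem 2.6 & $\lfloor n/2\rfloor$ or $2n$ & any $R\ge\Lambda/\delta$ & $\kappa_s^2=O(1+n^{1-1/d}/(R\delta))$ (optimal)\\
Theorem 2.7 & $n$ & $O(1/\delta)$ & $|(\HH^{-1})_{ij}|=O(1)$\\ \hline
\end{tabular}
\end{table}

\section{Discussions and conclusions}

We have replaced the nonsingularity theorem of \cite{WCY} by quantitative statements.

\begin{itemize}
\item[(1)] For bell-shaped activations, weights of order $n^{1-1/d}/\delta$ are necessary and sufficient for a bounded condition number. Below that size the best scaled condition number follows the square-root law (\ref{law}), both for tall and for wide matrices.
\item[(2)] Sorting with unit gaps by an affine transformation costs $n^{2-1/d}/\delta$ in the worst case, up to a logarithm. This answers the sorting question of \cite{WCY} as far as the size of the transformation is concerned.
\item[(3)] Every continuous nonpolynomial activation admits $n$ nodes with weights $O(1/\delta)$ and an entrywise bounded inverse. Sigmoids cannot always give a bounded condition number. With $N\ge(1+\alpha)n$ nodes their optimal order is $n$, and weights $O(1/\delta)$ attain it.
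\end{itemize}

Some questions remain. For $N=n$ and $R$ well below $n^{1-1/d}/\delta$, the bounds of Theorems~2.5 and~2.6 differ by a factor of order $n$. We have not determined the analogue of (\ref{law}) without column scaling. It would also be useful to have fast algorithms for the nodes of Theorem~2.7 and for the dimension-free constant of Theorem~2.4.

\end{document}
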